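# Recovering from strategy switches at the cost of learning once

Claude

*Autonomous unpublished manuscript*

**Abstract** An agent facing an opponent that may change strategy can never stop exploring. We ask how many mistakes each change must cost. Consider S states, A actions and a planning horizon of T rounds. R-MAX# is known to relearn within Õ(S²AT³/ε³) rounds, under assumptions on visits and on the spacing of switches. We give a randomized algorithm that needs neither assumption. After any switch, its expected T-step return is ε-optimal in all but Õ(SA/ε² + S²A/ε) of the T-round blocks. Up to logarithms, this equals the best bound we know for a stationary environment, and it is optimal for ε ≤ 1/S. The length of play enters only through a logarithm, which we prove impossible for deterministic algorithms. We then require near-optimality from every intermediate round as well. A second algorithm achieves this with Õ(S²AT ε⁻⁷e^{1/ε}) exceptions per switch, and every algorithm needs Ω(SAT ε²e^{1/ε}) in the worst case.

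**Keywords** Exploration · Sample complexity · Switching strategies · Non-stationary environments · Repeated games

## 1 Introduction

An agent that has learned to answer one strategy has little reason to try anything else, so it may never notice that its counterpart has changed. A seller may start accepting offers that the buyer no longer makes. A player in the prisoner's dilemma may become willing to cooperate with an agent that now always defects. Such changes are found only by revisiting actions believed to be poor.

Hernandez-Leal, Zhan, Taylor, Sucar and Munoz de Cote [14] call this *drift exploration*. Their algorithm R-MAX# runs R-MAX [5] and periodically forgets each state-action pair. Their Theorem 1 states that, after a switch, it attains a 2ε-optimal expected return within

$$O\Big(\frac{mS^2AT^3}{\epsilon^3}\log^2\frac{SA}{\delta}\Big)$$

rounds, where m is the number of visits that makes a pair known. In comparisons we drop m, which favors their bound. The theorem assumes that the learned model is accurate, that switches are far apart, and that every pair becomes known in every period. Also, the resets continue after learning, and each can cause new mistakes.

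We seek a guarantee that lasts: a bound on the mistakes made in the whole stretch following a switch. Play is divided into blocks of T rounds, and we make three contributions.

1. **A switch costs no more than learning once.** After any history, R-MAX-W has an ε-optimal expected return in all but Õ(SA/ε² + S²A/ε) blocks (Theorem 1). Measured in rounds, this improves the bound above by a factor of at least T²/ε, up to logarithms. The three assumptions are removed, and the opponent may time its switches adaptively.
2. **Near-optimality can be kept at every round.** R-MAX-P is 2ε-optimal in all but Õ(S²ATΛ/ε³) rounds, where Λ = (1 + 1/(εT))^T ≤ e^{1/ε} (Theorem 2).
3. **Lower bounds.** The term SA/ε², the use of randomization, and the factor e^{1/ε} for the every-round criterion are all necessary (Theorem 4).

Sections 2 and 3 cover earlier work and the setting. The algorithms appear in Sect. 4, their analysis in Sect. 5 and the lower bounds in Sect. 6. Section 7 lists what remains open.

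## 2 Related work

We review guarantees for changing environments and then the techniques on which we build.

### 2.1 Bandits and single-agent RL

Most results on switching Markov decision processes (MDPs) concern regret. Jaksch et al. [15] use restarts, and Gajane et al. [11] use a sliding window. With C changes and diameter D, a suitably tuned window has average regret ε after Õ(CD²S²A/ε³) steps.

For K episodes, Wei and Luo [21] state regret of order √(CK) without knowledge of C. Gerogiannis et al. [13] dispute a step of that analysis, and obtain the minimax rate under reachability and separation conditions. However, these rates bound the number of ε-suboptimal episodes only by a quantity of order √(CK)/ε. Our bound is polylogarithmic in K and holds separately for each stationary stretch. This is consistent with regret lower bounds, because we may spend up to ε on exploration in every block.

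Zhang et al. [22] obtain a logarithmic cost per change for satisficing bandits. Their benchmark is a known threshold, so an improvement in an unplayed arm need not be found. Our benchmark is the current optimum.

### 2.2 Multiagent exploration and learning

R-MAX# [14] is the closest work. DiGiovanni and Tewari [8] combine Thompson sampling with change detection against switching opponents, and bound regret for parametric models. Simchowitz and Slivkins [19] explore an MDP while keeping each recommended policy acceptable to a self-interested agent. Their constraint is related to ours, but it is Bayesian and their environment is fixed.

### 2.3 Model based approaches

For a fixed time-homogeneous MDP, the best published mistake bound we know is that of Lee and Oh [17]. In our normalization it is Õ(SA/ε² + S²A/ε) episodes. Restarting their algorithm at every switch would give the rate of Theorem 1, but would require being told the switch times.

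Several of our ingredients are borrowed.

- The 1/n bonus and the approximate optimism argument in Lemma 4 follow [17]. Fictitious optimistic samples appear in [2, 20], and policy certificates in [7].
- Our trimming of old data is a form of adaptive windowing [4].
- Exploring with probability inverse to the possible loss goes back to [1]. Mixtures of a safe and an optimistic policy are used in [18].
- Lemma 2 is a variant of the Hellinger change of measure in [10].
- The lower bounds use the tree of [9] and the hidden-change argument of [12].

The new elements are the rule for choosing between two adjacent windows, the probing rule of R-MAX-P, and the argument that identifies the factor e^{1/ε}.

## 3 Background

As in [14], a stationary opponent induces an MDP M with S states and A actions. Playing a pair x = (s,a) produces an *outcome* (r,s′) with law P_x. We take r ∈ {0,1}. This loses no generality for rewards in [0,1], since the agent can replace a reward by a coin with that mean.

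Rounds are grouped into blocks k = 1, 2, … of length T, with positions h = 0, …, T−1. Between blocks the state may carry over or be reset arbitrarily. Following [16], the *return* from a round is 1/T times the sum of rewards from that round to the end of its block.

Let V*_h(s) be the optimal expected return, with V*_T = 0. Define

$$Y_h(r,s')=r/T+V^*_{h+1}(s')\in[0,1],\qquad g_h(s,a)=V^*_h(s)-P_{(s,a)}Y_h\ge0 .$$

We call g_h the *gap*. Here Pf denotes the mean of f under P. The Hellinger distance H is the metric given by H²(P,P′) = Σ_o(√P(o) − √P′(o))².

## 4 Drift exploration without resets

An agent that knew the time of the last switch would use only the data gathered since. Our algorithms consider every possible starting block for that data. They never decide whether a switch has occurred.

Both take a confidence parameter δ ∈ (0,1) and a number L ≥ T, the number of rounds after a switch that the guarantee should cover. Set

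$$\iota=\ln(8SATL^2/\delta),\qquad \beta=3S\iota .$$

### 4.1 Window models

The following objects are computed at the start of block k and stay fixed during it.

Let P̂_x^{(n)} be the empirical law of the last n outcomes of x, chosen arbitrarily for n = 0. Let n̄(x) be the largest number, not exceeding the number of visits to x, such that

$$H\big(\hat P_x^{(n)},\hat P_x^{(n')}\big)\le2\sqrt{\beta/n}\qquad\text{for all }1\le n\le n'\le\bar n(x).\tag{1}$$

For 1 ≤ j ≤ k, *window j* consists of blocks j, …, k−1. Let n_j(x) count the visits to x in this window. Given a parameter B ≥ 1, put

$$P^j_x=\hat P_x^{(\min\{n_j(x),\bar n(x)\})},\qquad q_j(x)=\frac{B}{B+n_j(x)} .$$

Given a function q, we *mark* each round independently with probability q(x), where x is the pair played. The mark is drawn before the outcome.

The *optimistic model* (P̂,q,z) has outcome laws P̂, except that the first mark ends play and adds a prize z to the return collected so far. A mark thus plays the role of the fictitious state of R-MAX. The model is solved by U_T = 0 and

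$$U_h(s)=\max_a\big\{q(s,a)z+(1-q(s,a))\,\hat P_{(s,a)}(r/T+U_{h+1})\big\}.$$

### 4.2 R-MAX-W

Set η = ε/216 and B = 108β + 2ι/η. Let π_j be a deterministic optimal policy of (P^j,q_j,2). Let W_j be its probability of a mark in that model, starting from the first state of the block.

Window k is empty, so W_k = 1. We also set W_0 = 0 and π_0 = π_1.

> **Algorithm 1: R-MAX-W.** At the start of block k:
>
> 1. Find j ∈ {0, …, k−1} with W_j ≤ η < W_{j+1}.
> 2. With probability η/W_{j+1}, follow π_{j+1} for the whole block. Otherwise follow π_j.

Bisection finds such a j with O(log k) planning calls. It only has to keep one endpoint with W ≤ η and one with W > η, so monotonicity is not needed.

### 4.3 Running example

Take the example of [14], in which the opponent changes from Bully to Tit-for-Tat while the agent is defecting. Nothing visible happens at the switch.

If the selected window j begins after the switch, then windows j and j+1 both describe Tit-for-Tat, and their mixture is near-optimal. If window j begins before the switch, then window j+1 contains all the data on Tit-for-Tat and is still uncertain. Playing π_{j+1} then gathers information that the agent lacks about its new opponent. The agent need not know which case it is in.

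### 4.4 R-MAX-P

R-MAX-W is near-optimal before its coin is tossed, but it may then commit to a poor policy for a whole block. To remain near-optimal at every round, the agent must be ready to abandon exploration midway.

Given 0 < θ ≤ ε ≤ 1, this algorithm uses η = θ/9, B = 108β/η² and κ = θ/(4ε). Let V̂, ĝ and π̂ be the optimal values, the gaps and a deterministic optimal policy of the ordinary MDP with laws P¹. Let U^j and π_j now be the optimal values and a deterministic optimal policy of (P¹,q_j,1).

> **Algorithm 2: R-MAX-P.** Start each block with π = π̂. In state s at position h:
>
> 1. With probability κ/T, *start a probe*: set π = π_j for the least j with U^j_h(s) > V̂_h(s) + η, or π = π̂ if there is none.
> 2. Let ĝ = ĝ_h(s,π_h(s)). With probability ĝ/(ε+ĝ), *quit*: set π = π̂.
> 3. Play π_h(s).

Both algorithms run in time polynomial in S, A, T and the elapsed time. Neither has a forgetting period to tune.

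## 5 Sample complexity of exploration

We make two assumptions.

1. The agent observes its states, actions and rewards.
2. The opponent may replace the MDP at the start of any round. It may use the entire past, but not the agent's future coins.

**Definition 1** Let c_t be the history up to the state s_t, including the agent's coins from earlier rounds. The *loss* of round t, at position h, is

$$\ell_t=V^*_h(s_t)-\mathbb E[\text{return from round }t\mid c_t].$$

Both terms are computed as if the current MDP stayed in force to the end of the block. A round is *ε-optimal* if ℓ_t ≤ ε. A block is *ε-optimal* if its first round is.

By telescoping, ℓ_t is the conditional expectation of the sum of gaps from round t to the end of the block.

In the next two theorems, an arbitrary MDP M is in force from round t₀ on. The history before t₀ is arbitrary and may have any length.

**Theorem 1** *Let 0 < ε ≤ 1. With probability at least 1−δ, R-MAX-W is ε-optimal in all but*

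$$N_1(\epsilon)=O\Big(\Big(\frac{SA}{\epsilon^2}+\frac{S^2A}{\epsilon}\Big)\iota^2\Big)$$

*of the blocks that begin in rounds t₀, …, t₀+L−1.*

In particular, choose L of order TN₁, large enough to cover N₁+1 blocks. The agent then attains an ε-optimal expected return within Õ(SAT/ε² + S²AT/ε) rounds of the switch, with no dependence on the length of the game. This is the form of guarantee given in [14].

**Theorem 2** *Let 0 < θ ≤ ε ≤ 1 and Λ = (1+1/(εT))^T. With probability at least 1−δ, R-MAX-P is (ε+θ)-optimal in all but*

$$O\big(S^2AT\,\Lambda\,\epsilon\,\theta^{-4}\iota^2\big)$$

*of the rounds t₀, …, t₀+L−1.*

Taking θ = ε gives the bound stated in Sect. 1. For ε ≤ 1/2, running the algorithm with (ε−ε², ε²) in place of (ε,θ) gives accuracy ε with O(S²AT ε⁻⁷e^{1/ε}ι²) exceptions.

The plan is as follows. Let k₀ be the first block beginning at or after t₀, and write n* = n_{k₀} and q* = q_{k₀}. For the analysis only, we mark the actual play using q*. Few blocks can be marked, since visits make q* decrease. We then show that mistakes force a proportional probability of a mark. Throughout, k ranges over the blocks that begin in rounds t₀, …, t₀+L−1.

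We use the following known inequalities.

**Theorem 3** (Standard)

(i) ([6, Theorem 11.2.1], together with H² ≤ KL.) *The empirical law P̂ of n independent draws from a law P on d points satisfies Pr(H²(P̂,P) > y) ≤ (n+1)^d e^{−ny}.*

(ii) ([3, Theorem 1].) *For a fixed function Y with values in [0,1], with probability at least 1−3e^{−ι},*

$$|(\hat P-P)Y|\le\sqrt{2\,\mathrm{Var}_{\hat P}(Y)\,\iota/n}+3\iota/n .\tag{2}$$

(iii) *Let X_k ∈ [0,1] be adapted, with conditional means μ_k. Each of the inequalities Σμ_k ≤ 2ΣX_k + 2ι and ΣX_k ≤ 2Σμ_k + ι holds for all initial partial sums with probability at least 1−e^{−ι}.*

Part (iii) is Ville's inequality for the supermartingales exp Σ(μ_k/2 − X_k) and exp Σ(X_k − 2μ_k). Note that e^{−ι} ≤ δ/8.

### 5.1 Lemmas common to both algorithms

**Definition 2** Block k is *regular* if the following hold at its start, for every pair x.

(a) If k₀ ≤ j ≤ k and n_j(x) ≥ 1, then n_j(x)H²(P^j_x,P_x) ≤ β, and (2) holds for P^j_x with n = n_j(x) and each Y = Y_h.

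(b) If 1 ≤ j ≤ k₀, then n*(x)H²(P^j_x,P_x) ≤ 9β.

Condition (b) says that a window containing obsolete data is still nearly as accurate as the fresh data alone.

**Lemma 1** *With probability at least 1−δ/2, every block is regular.*

*Proof* From block k₀ on, read the outcomes of each pair from its own i.i.d. sequence. At most L entries are read before the start of any block under consideration.

Apply Theorem 3(i), with d = 2S and y = β/n, to every interval of these entries, where n is the interval's length. Apply Theorem 3(ii) to every such interval and every Y_h. Since ln(L+1) ≤ ι, the total failure probability is at most SAL²(1+3T)e^{−ι} ≤ δ/2.

Suppose there is no failure. By the triangle inequality, (1) holds for n ≤ n′ ≤ n*(x), so n̄(x) ≥ n*(x). For j ≥ k₀, the law P^j_x therefore uses exactly n_j(x) fresh outcomes, which gives (a).

For j ≤ k₀ it uses between n*(x) and n̄(x) outcomes. If n*(x) ≥ 1, then (1) and the triangle inequality give H(P^j_x,P_x) ≤ 3√(β/n*(x)). If n*(x) = 0, then (b) is trivial. □

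The next lemma moves expectations from one model to another without losing a factor of T.

**Lemma 2** *Let 0 < ξ ≤ 1 and q(x) = B/(B+n(x)). Let P and P′ be any two families of outcome laws with n(x)H²(P_x,P′_x) ≤ ξ²B/12 for all x. Run any randomized, history-dependent policy for a fixed number of rounds, and let I indicate that some round is q-marked. For every function F of the run with values in [0,1],*

$$\mathbb E_{P'}F\le(1+2\xi)\,\mathbb E_P\max\{F,I\}.$$

*Proof* Let ψ(y) = y + ξy². Fix a pair and a function u from outcomes to [0,1], with variance σ² under P. We have

$$(P'-P)u=\sum_o\Big[(\sqrt{P'}-\sqrt P)^2+2\sqrt P\,(\sqrt{P'}-\sqrt P)\Big](u-Pu).$$

By Cauchy–Schwarz, |(P′−P)u| ≤ H² + 2Hσ. The function ψ is 3-Lipschitz on [0,1], and Pψ(u) = ψ(Pu) + ξσ². Hence

$$\psi(P'u)\le\psi(Pu)+3H^2+6H\sigma\le P\psi(u)+12H^2/\xi .\tag{3}$$

Now let u be the conditional expectation of F under P′, defined on all partial runs by backward recursion. Follow ψ(u) along a run under P, stopping at the first mark or at the end.

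The policy's coins and the marks have the same law in both models. By convexity, drawing them does not decrease the expectation of ψ(u). By (3), drawing an outcome decreases it by at most 12H²/ξ. At the stopping time, ψ(u) ≤ (1+ξ)max{F,I}. Since y ≤ ψ(y),

$$\mathbb E_{P'}F\le(1+\xi)\,\mathbb E_P\max\{F,I\}+\frac{12}{\xi}\,\mathbb E_P\sum_t\mathbf 1\{\text{no mark before }t\}\,(1-q(x_t))\,H^2(P_{x_t},P'_{x_t}).$$

The hypothesis says that (1−q)H² ≤ ξ²q/12. The last term is therefore at most ξE_P I. □

Let p_k be the probability, given the history at the start of block k, that the actual play in this block receives a q*-mark.

**Lemma 3** *With probability at least 1−δ/8, Σ_k p_k ≤ 6SABι.*

*Proof* Let v_k(x) count the visits to x in block k, and let X_k = min{1, Σ_x v_k(x)q*(x)}. Its conditional mean is at least p_k.

For B ≥ 1 and y ≥ 0 we have min{1,By} ≤ 2B ln(1+y). Thus

$$X_k\le2B\sum_x\ln\frac{B+n^*(x)+v_k(x)}{B+n^*(x)} .$$

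The sum over k telescopes to at most 2SAB ln(1+2L) ≤ 2SABι. Theorem 3(iii) finishes the proof. □

We need one more piece of notation. For a policy in an optimistic model (P̂,q,z), let ⟨f⟩ be the expected sum of f over the rounds up to and including the first mark, or over all remaining rounds if there is none. Then ⟨q⟩ is the probability of a mark. For a run started from (s,h) and functions f_i on states with f_T = 0, telescoping gives

$$f_h(s)=\big\langle f_i-(1-q)\hat Pf_{i+1}\big\rangle .\tag{4}$$

### 5.2 Analysis of R-MAX-W

**Lemma 4** *In a regular block, if j ≥ k₀, then following π_j for the whole block has loss at most 144η + 36W_j in M.*

*Proof* Write P̂ = P^j, q = q_j, e = (P̂−P)Y_h and σ² = Var_{P̂}(Y_h). Since η ≤ 1/6, inequality (2) gives |e| ≤ ησ² + ι/(ηn_j). Since B ≥ 2ι/η,

$$(1-q)|e|\le\eta(1-q)\sigma^2+q/2 .\tag{5}$$

This also holds when n_j = 0, because then q = 1.

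Take any Markov policy, and let Ṽ be its value in (P̂,q,2) from the first state s of the block. Put W = ⟨q⟩, G = ⟨g⟩ and Z = ⟨(1−q)σ²⟩, where g denotes the true gaps. Identity (4) with f = V* gives

$$\tilde V-V_0^*(s)=\big\langle-g+q(2-PY_h)+(1-q)e\big\rangle .$$

Together with (5), this yields

$$-G-\eta Z\le\tilde V-V^*_0(s)\le-G+\eta Z+\tfrac52W .\tag{6}$$

Next we bound Z. We have Y_h² ≤ (V*_{h+1})² + 2/T and (V*_h)² − (P̂Y_h)² ≤ 2(g+|e|). Therefore

$$(1-q)\sigma^2\le\frac2T+\big[(1-q)\hat P(V^*_{h+1})^2-(V^*_h)^2\big]+q+2g+2(1-q)|e| .$$

By (4) with f = (V*)², the bracket contributes at most zero to ⟨·⟩. Using (5), we get Z ≤ 2 + 2W + 2G + 2ηZ. Since W ≤ 1 and η ≤ 1/6, it follows that Z ≤ 6 + 3G.

An optimal policy of M has G = 0, so by (6) its model value is at least V*_0(s) − 6η. The model value of π_j is no smaller. The upper bound in (6), applied to π_j, now gives (1−3η)G ≤ 12η + 5W_j/2. Hence

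$$G\le24\eta+5W_j .$$

It remains to return to M. Let Γ be the sum of the gaps of π_j over the block, and let F = min{1,Γ}. Consider the first round in which the partial sum of gaps reaches 1.

The gaps before this round, or all gaps if it does not exist, sum to at most F. The round exists with probability at most E_P F. The conditional expected sum of gaps from that round on is a loss, and so is at most 1. Thus E_PΓ ≤ 2E_P F.

Apply Lemma 2 with ξ = 1 and the true laws in the role of P′. It gives E_P F ≤ 3(G+W_j). The loss E_PΓ is therefore at most 6(24η + 6W_j). □

*Proof of Theorem 1* Consider a regular block, and let j be the index selected by Algorithm 1.

If j ≥ k₀, Lemma 4 applies to both π_j and π_{j+1}. The loss of the mixture is at most

$$144\eta+36\Big(W_j+\frac{\eta}{W_{j+1}}W_{j+1}\Big)\le216\eta=\epsilon .$$

If j < k₀, then j+1 ≤ k₀ and so q_{j+1} ≤ q*. Under the laws P^{j+1}, the policy π_{j+1} receives a q*-mark with probability at least W_{j+1}. By regularity and B ≥ 108β, Lemma 2 applies with ξ = 1 and F = I. The same policy is therefore marked in M with probability at least W_{j+1}/3. It is played with probability η/W_{j+1}, so p_k ≥ η/3.

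By Lemmas 1 and 3, with probability at least 1 − 5δ/8 all blocks are regular and the second case occurs at most 18SABι/η times. Substituting B and η gives N₁(ε). □

### 5.3 Analysis of R-MAX-P

**Lemma 5** *Let λ = ε/(1−κ), which is at most ε + θ/3. Under the laws P¹, from any state s, position h and current policy π, the expected return of Algorithm 2 is at least V̂_h(s) − λ.*

*Proof* The shortfall from V̂_h(s) is the expected remaining sum of ĝ. We show by backward induction that this is at most λ, and at most κλ(T−h)/T if π = π̂. Both claims hold at h = T.

Whatever the policy is after step 1, the expected sum is at most

$$\frac{\epsilon}{\epsilon+\hat g}(\hat g+\lambda)+\frac{\hat g}{\epsilon+\hat g}\,\kappa\lambda=\lambda ,$$

because ε + κλ = λ. If π = π̂ and no probe starts, the expected sum is at most κλ(T−h−1)/T. A probe starts with probability κ/T, which adds at most κλ/T. □

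Call a round at (s,h) *stale* if U^{k₀}_h(s) > V̂_h(s) + η.

**Lemma 6** *In a regular block, the conditional expected number of stale rounds is at most 4TΛp_k/(κη).*

*Proof* A probe started in a stale round t selects some j ≤ k₀. For π_j in the model (P¹,q_j,1), put W = ⟨q_j⟩ and G = ⟨ĝ⟩. Identity (4) with f = V̂ gives

$$\eta<U^j_h(s)-\hat V_h(s)=\big\langle-\hat g+q_j\,\big(1-P^1(r/T+\hat V_{i+1})\big)\big\rangle\le W-G .$$

So W > η and G ≤ W.

Let Γ be the sum of ĝ up to and including the first mark. Then E[Γ | mark] ≤ G/W ≤ 1.

Condition on no later probe starting in the block. Along a given run of π_j, the probability of not quitting through the marked round is

$$\prod(1+\hat g/\epsilon)^{-1}\ge\big(1+\Gamma/(\epsilon T)\big)^{-T},$$

by the AM–GM inequality. The right side is convex and decreasing in Γ. By Jensen's inequality, under P¹ the agent receives a q_j-mark with probability at least W/Λ > η/Λ.

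Since q* ≥ q_j, the same bound holds for q*-marks. By Lemma 2 with ξ = 1 and F = I, the probability of a q*-mark in M is at least η/(3Λ).

Let D_t be the event that round t is stale, the last probe of the block starts at t, and some round of the block from t on is marked. The coins of step 1 place the last probe at t with probability at least (κ/T)(1−κ) ≥ 3κ/(4T). Hence

$$\Pr(D_t)\ge\frac{\kappa\eta}{4T\Lambda}\Pr(t\text{ is stale}).$$

The events D_t are disjoint, and each implies that the block is marked. Their probabilities therefore sum to at most p_k. □

*Proof of Theorem 2* Consider a round t of a regular block. Let z_t be the probability in M, given c_t, of a q*-mark from t to the end of the block.

Since 9β = η²B/12, Lemma 2 applies to P and P¹ in either order, with ξ = η. Take F to be the return. For an optimal policy of M, the lemma gives

$$V^*_h(s)\le U^{k_0}_h(s)+2\eta .$$

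For the agent's own policy, it shows that the expected return under P¹ exceeds that in M by at most z_t + 2η. Combining these facts with Lemma 5,

$$\ell_t\le\big(U^{k_0}_h(s)-\hat V_h(s)\big)+\lambda+z_t+4\eta .$$

If t is not stale and z_t ≤ η, then ℓ_t ≤ λ + 6η ≤ ε + θ.

Stopping at the first round with z_t > η shows that such a round exists with probability at most p_k/η. Let X_k be the fraction of rounds of block k with loss above ε+θ, and set X_k = 0 if the block is not regular. By Lemma 6, its conditional mean is at most 5Λp_k/(κη).

Now apply Lemmas 1 and 3 and Theorem 3(iii). With probability at least 1−δ, the number of exceptional rounds is at most

$$T\Big(\frac{60\,\Lambda SAB\iota}{\kappa\eta}+\iota+1\Big).$$

The last term covers the rounds between t₀ and block k₀. Substituting B, κ and η gives the result. □

### 5.4 Consequences

**Corollary 1** *In a game of L rounds, run either algorithm with δ/L in place of δ. With probability at least 1−δ, its bound holds simultaneously on every stationary stretch. Thus C adaptively timed switches cost at most C+1 times that bound, without knowledge of C.*

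*Proof* For each t₀, condition on the history and the MDP in force at t₀. Apply the theorem to the continuation in which the opponent never switches again. The actual play and its losses agree with this continuation until the next switch. Take a union bound over t₀. □

R-MAX-W also has an every-round guarantee with polynomial cost, if a small fraction of exceptions is allowed.

**Corollary 2** *Let 0 < ρ ≤ 1 and run R-MAX-W with accuracy ρε/2. With probability at least 1−δ, for every n, at most ρn + 2N₁(ρε/2) + ι of the first n blocks covered by Theorem 1 contain a round that is not ε-optimal.*

*Proof* Gaps are nonnegative, so ℓ_t is a nonnegative supermartingale within a block. If it starts at or below ρε/2, it exceeds ε with probability at most ρ/2. Apply Theorem 3(iii) to the indicators of the blocks in which it exceeds ε, and intersect with the event in the proof of Theorem 1. □

## 6 Lower bounds

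Consider a game of L = KT rounds. A *mistake* is a round with loss above ε. We count either the first rounds of blocks or all rounds.

An algorithm has *cost N* if it satisfies two conditions. Against each stationary MDP, it makes at most N counted mistakes with probability at least 3/4. Against each single switch at a fixed block boundary, it makes at most N counted mistakes after the switch with probability at least 3/4.

**Theorem 4** *Let A ≥ 2, S ≥ 16, ε ≤ 1/32 and 2log₂S ≤ T ≤ S/6. There is an absolute constant c > 0 such that every algorithm of cost N satisfies the following, even if the state always carries over between blocks.*

*(a) Counting first rounds, N + 1 ≥ c·min{K, SA/ε²}.*

*(b) Counting first rounds, if the algorithm is deterministic, N + 3 ≥ c·min{K, √(SAK)}.*

*(c) Counting all rounds, if T ≥ ε⁻³ + ε⁻¹log₂S and K ≥ SAT e^{2/ε}, then N ≥ c·SAT ε²e^{1/ε}.*

*If blocks restart from a fixed state, (a) and (b) do not need T ≤ S/6.*

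By (b), no deterministic algorithm satisfies Theorem 1. This includes R-MAX# with fixed tie-breaking, however it is tuned. By (c), no algorithm has an every-round bound polynomial in S, A, T, 1/ε and log L. This contrasts with the stationary case [16].

### 6.1 The instances

Each block passes through the following stages.

- There are w−1 waiting states, in which all actions move on.
- Next come n *lock* states z₀, …, z_{n−1}. In each, one action moves forward and the others *exit*.
- Last is a binary tree of depth d = ⌊log₂S⌋ − 2. The m = 2^d A pairs at its leaves are called *arms*, and SA/8 < m ≤ SA/4.

Exits and arms lead either to *win*, which pays 1 in each remaining round of the block, or to *lose*. All other rewards are zero. Winning through an arm has return μ = 1 − (w+n+d)/T.

To avoid resets, we index win and lose by position and let them return to the initial state when the block ends. The tree uses fewer than S/2 states, and the rest uses at most 3T ≤ S/2. With restarts, one win state and one lose state suffice. Unused states are unreachable.

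When n ≥ 1, put Δ = μ − 3ε. Choose the winning probabilities so that exiting at z_j has expected return Δ(1−j/n). In M₀ all arms lose, so each forward step in the lock has gap g = Δ/n. The MDP M_i differs only in that arm i wins.

**Lemma 7** *Let n ≥ 1, and suppose the first w rounds of every block are counted. Suppose also that in M₀, given any history at the start of a block, the probability of reaching the tree without a counted mistake in that block is at most p. Then*

$$N+3w\ge\min\Big\{wK,\ \sqrt{wmK/32},\ \frac{wm}{256p}\Big\},$$

*where the last term is infinite if p = 0.*

*Proof* Let b = ⌊N/w⌋ + 3, so that wb ≤ N + 3w. If b > K, we are done. Otherwise form ⌊K/b⌋ ≥ K/(2b) disjoint stretches of b blocks.

In M₀, the cost assumption and Markov's inequality show that arms are played at most N + 8Kp times with probability at least 5/8. Suppose that N + 8Kp ≤ mK/(16b). By averaging, there are a stretch and an arm i such that i is played in that stretch with probability at most 3/8 + 1/8 = 1/2.

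Switch to M_i at the start of this stretch. The two runs agree until arm i is played. So with probability at least 1/2, it is not played in the stretch.

Call a block of the stretch *hopeful* if, at one of its first w rounds, the conditional probability of playing i in that block is at least 1/2. By stopping at the first such round in each of three successive hopeful blocks, the probability of three hopeful blocks without a play of i is at most 1/8.

In a block that is not hopeful, each of the first w rounds has loss at least (μ−Δ)/2 > ε. With probability at least 3/8 there are therefore at least (b−2)w > N mistakes after the switch. This contradicts the cost assumption.

Hence N > mK/(32b) or b > m/(256p). Either inequality, with wb ≤ N + 3w, gives the claim. □

The next lemma is the source of the exponential factor.

**Lemma 8** *In M₀, given any history at z₀, the probability of passing the lock with no mistake at a lock state is at most (1+ε/g)(1+g/ε)^{−n}.*

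*Proof* Let α = ε/(ε+g). For a history c_t at z_j, let a_t be the conditional probability of passing with no mistake at z_j, …, z_{n−1}. Then a_t = 0 if ℓ_t > ε. We claim that

$$a_t\le\alpha^{n-1-j}\,\ell_t/g .$$

Exiting is optimal, so ℓ_t = E[1{forward}(g+ℓ_{t+1}) | c_t]. This proves the claim for j = n−1.

For j < n−1, note that ℓ ≤ α(g+ℓ) whenever ℓ ≤ ε. By backward induction,

$$a_t\le\frac{\alpha^{n-2-j}}{g}\,\mathbb E\big[\mathbf 1\{\text{forward},\ \ell_{t+1}\le\epsilon\}\,\ell_{t+1}\mid c_t\big]\le\alpha^{n-1-j}\,\frac{\ell_t}{g}.$$

At z₀ we obtain a_t ≤ (ε/g)α^{n−1} = (1+ε/g)α^n. □

### 6.2 Proof of Theorem 4

*(a)* Take w = 1 and n = 0, so that μ ≥ 1/2. For this part, let every arm win with probability 1/2 in M₀, and let arm i win with probability 1/2 + 8ε in M_i. An ε-optimal block in M_i plays arm i with conditional probability at least 3/4.

Put K′ = 9(N+1). If K′ > K, we are done. Otherwise, in M_i the expected fraction of the first K′ blocks that play i is at least (3/4)(3/4)(8/9) = 1/2.

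In M₀, some arm i has expected fraction at most 1/m ≤ 1/4. For this i, the laws of the first K′ blocks under M₀ and M_i are at total variation distance at least 1/4. Pinsker's inequality and the chain rule give

$$\frac18\le\frac{K'}m\,\mathrm{kl}\big(\tfrac12,\tfrac12+8\epsilon\big)\le\frac{256\,\epsilon^2K'}{m}.$$

Since m > SA/8, this proves (a).

*(b)* Take w = n = 1. Moving forward has gap Δ ≥ 1/2 − 3ε > ε. A deterministic algorithm that reaches the tree in M₀ therefore makes a mistake in the first round of that block. Apply Lemma 7 with p = 0.

*(c)* Take w = ⌊εT⌋ + 1 and n = ⌈ε⁻²⌉. Then w + n + d ≤ 2εT, so Δ ≥ 1 − 5ε. Consequently 1 + ε/g ≤ 2/ε, and

$$n\ln(1+g/\epsilon)\ge\frac\Delta\epsilon-\frac{\Delta^2}{2\epsilon^2n}\ge\frac1\epsilon-6 .$$

By Lemma 8, we may apply Lemma 7 with p = (2/ε)e^{6−1/ε}. The condition on K makes the third term of the minimum the smallest. Since ε ≤ 1/32, that term is at least 6w. Therefore

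$$N\ge\frac{wm}{512p}\ge c\,SAT\,\epsilon^2e^{1/\epsilon}.\qquad\square$$

## 7 Conclusions and future work

Drift exploration can be paid for out of the tolerance ε. When returns are judged from the start of each block, an unannounced switch costs no more, up to logarithms, than the best known bound for learning a fixed opponent. When they are judged from every round, a bound per switch still exists. Its worst-case dependence on the accuracy is e^{1/ε} up to polynomial factors.

Two gaps remain. Theorem 1 matches its lower bound only for ε ≤ 1/S, because of the term S²A/ε. Theorem 2 exceeds its lower bound by a factor of S, a power of 1/ε and logarithms. Also, the algorithms store all past outcomes, and we have neither optimized their constants nor tested them experimentally. Versions with small memory, and guarantees against opponents that change gradually, are natural next steps.
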